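# Adaptive Filtering with Averaging and a Self-Tuned Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin proved that the adaptive filter which averages both its iterates and its observations is asymptotically optimal for moving average signals with $4+\delta$ moments. We keep the recursion and choose its scalar gain from the data. The rule costs $O(r)$ operations per step in dimension $r$ and uses one random vector each time the sample size doubles. With this gain, the averaged estimate is within $o_P(n^{-1/2})$ of the least squares estimate for every stationary ergodic signal with square integrable, nondegenerate regressors, provided that the expected maximum of the first $n$ partial sums of the noise is $O(\sqrt n)$. No mixing condition or rate in the ergodic theorem is imposed on the regressors. We also show that no deterministic gain decreasing to zero has this property, even for regressors with values 0 and 1 and independent Gaussian errors.

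**Keywords.** adaptive filtering, averaging, ergodic signals, self-tuned gain, asymptotic optimality.

**Mathematics subject classification.** 93E11, 62L20, 60F05, 60G10.

## 1 Introduction

This paper concerns the class of signals for which an adaptive filter with averaging can be made as accurate as least squares.

Let $\{(\varphi_n,y_n)\}$ be a stationary sequence in $\mathbb R^r\times\mathbb R$ with

$$E\varphi_n\varphi_n'=R>0,\qquad E\varphi_ny_n=q. \tag{1.1}$$

The vector to be estimated is $\theta=R^{-1}q$. Write

$$A_n=\varphi_n\varphi_n',\qquad \xi_n=\varphi_n(y_n-\varphi_n'\theta),\qquad W_n=\sum_{i=1}^n\xi_i .$$

We call $\xi_n$ the noise. Following Bather [1], Yin [2] studied the recursion

$$\theta_n=\bar\theta_{n-1}+a_nS_{n-1},\qquad \bar\theta_n=\frac1n\sum_{i=1}^n\theta_i,\qquad S_n=\sum_{i=1}^n\varphi_i(y_i-\varphi_i'\theta_i), \tag{1.2}$$

with $a_n=(n-1)^{-\gamma}$ and $1/2<\gamma<1$. This is his Algorithm II. He assumed that $\varphi_n$ and $y_n$ have $4+\delta$ moments, and that $A_n-R$ and $\varphi_ny_n-q$ are finite moving averages of martingale differences. His main theorem states that $\sqrt n(\bar\theta_n-\theta)$ is then asymptotically normal with the optimal covariance $R^{-1}\Sigma_0R^{-1}$, where $\Sigma_0$ is the long run covariance of the noise.

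We remove the dependence condition on the regressors and lower their moment condition to a second moment. The results are as follows.

1. Suppose that the signal is stationary and ergodic, that (1.1) holds, and that $E\max_{m\le n}|W_m|=O(\sqrt n)$. If (1.2) is run with the self-tuned gain (3.3), then $\theta_n$ and $\bar\theta_n$ converge to $\theta$ w.p.1, and
$$\sqrt n(\bar\theta_n-\theta)=R^{-1}W_n/\sqrt n+o_P(1).$$
Thus the conclusion of Yin's theorem holds exactly when $W_n$ obeys the central limit theorem (Theorems 4.6 and 4.8). The expansion extends to regularly varying normalizations of index in $[1/2,1)$.

2. A change of gain is unavoidable. For every deterministic gain decreasing to zero there is such a signal, with bounded regressors and Gaussian errors, for which the optimal limit law fails. For the gain of [2], $\sqrt n(\bar\theta_n-\theta)$ need not even be tight (Theorem 5.1).

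3. Under Yin's assumptions the same proof covers his gain for every $\gamma\in(1/2,1)$, so his theorem is recovered (Proposition 5.2).

Section 2 reviews earlier work, and Section 3 defines the gain. Convergence and asymptotic optimality are proved in Section 4. Section 5 treats deterministic gains and the functional limit theorem.

## 2 Asymptotic optimality

The benchmark is the least squares estimate $\theta_n^{LS}$, which satisfies

$$\theta_n^{LS}-\theta=\Big(\sum_{i\le n}A_i\Big)^{-1}W_n .$$

If $n^{-1}\sum_{i\le n}A_i\to R$ and $W_n/\sqrt n\Rightarrow N(0,\Sigma_0)$, its limiting covariance is $R^{-1}\Sigma_0R^{-1}$, however slow the first convergence is. As in [2], an estimate with this limit law is called asymptotically optimal. Recursive least squares costs $O(r^2)$ operations per step, whereas (1.2) costs $O(r)$.

That averaging can reach the benchmark was discovered by Ruppert [3] and Polyak; see [4]. Extensions to mixing and Markovian data are given in [5], [6], [7]. Bather's recursion was analyzed further in [8], [9], [10]. For quadratic losses, the methods of [11] and [12] are essentially the same recursion.

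To our knowledge, the existing optimality theorems with random $A_n$ all use martingale structure or a quantitative dependence condition on $A_n-R$. Convergence under ergodicity alone is studied in [13] and [14]. The rates in [15] are derived from polynomial rates for the partial sums of the data.

The work closest to ours in its assumptions is that of Li and Wu [16]. They allow square integrable regressors with arbitrarily slow averaging. They treat the last iterate of a constant gain filter as the gain tends to zero, which does not give the optimal covariance at rate $\sqrt n$. Dorfman and Levy [17] adapt to an unknown Markov mixing time and obtain rates rather than the optimal covariance. An and Huo [18] treat averaging with data-dependent matrix gains under martingale difference noise.

The difficulty can be seen from the following identity, valid for any gain:

$$nR(\bar\theta_n-\theta)=W_n-S_n-\Gamma_n,\qquad \Gamma_n=\sum_{i\le n}(A_i-R)(\theta_i-\theta). \tag{2.1}$$

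To make $S_n$ negligible one wants $na_n\to\infty$. To make $\Gamma_n$ negligible, $na_n$ should grow slowly compared with the speed at which the $A_i$ average out. That speed is unknown, so we measure it during the run.

The ingredients of the rule are classical. Data-dependent gains go back to Kesten [19], and monitoring by cumulative sums to Page [20]. Testing a matrix on a random vector is the device of Freivalds [21].

## 3 The algorithm and its gain

### 3.1 The error equations

Throughout, $|\cdot|$ denotes the Euclidean or operator norm, and $\lambda$ is the least eigenvalue of $R$. The initial value $\theta_1$ is arbitrary. Put

$$e_n=\theta_n-\theta,\qquad T_n=\sum_{i\le n}e_i,\qquad x_n=T_n/n=\bar\theta_n-\theta .$$

For $n\ge2$, (1.2) becomes

$$e_n=x_{n-1}+a_nS_{n-1},\qquad S_n=S_{n-1}+\xi_n-A_ne_n,\qquad x_n=x_{n-1}+\frac{a_n}{n}S_{n-1}. \tag{3.1}$$

### 3.2 The self-tuned gain

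For $k\ge0$, let $N_k=2^k$, and call $I_k=\{N_k+1,\dots,2N_k\}$ the $k$th epoch. Let $R_k$ be the mean of $A_i$ over $N_k/2<i\le N_k$. For $n\in I_k$, define

$$D_n=\sum_{N_k<i\le n}(A_i-R_k),\qquad d_n=\frac1{N_k}\max_{N_k<m\le n}|D_m|,\qquad c_n=N_ka_n. \tag{3.2}$$

Let $v_0,v_1,\dots$ be independent, uniformly distributed on $[-1,1]^r$, and independent of the signal. Fix $0<\beta<1/2$ and $1/2<\gamma<1$. Set $a_1=1$ and, for $n\in I_k$,

$$
\begin{aligned}
\Delta_n&=\max_{N_k<m\le n}\big(1+|\varphi_m|^2+|D_mv_k|\big),\\
a_n&=\min\Big\{a_{n-1},\ (n-1)^{-\gamma},\ \frac1{N_k}\Big(\frac{N_k}{\Delta_n}\Big)^{\beta}\Big\}.
\end{aligned}\tag{3.3}
$$

No matrix is ever formed. The vector $D_nv_k$ is updated by adding $\varphi_n(\varphi_n'v_k)-R_kv_k$, and $R_kv_k$ is accumulated during the preceding epoch. Time per step and memory are therefore $O(r)$. As in the normalized LMS filter, $a_n$ depends on $\varphi_n$, but not on $y_n$.

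For well behaved signals the tuning eventually stops. Suppose that $\sum_{i\le n}(A_i-R)=O(n^\alpha)$ w.p.1, with $0\le\alpha<1$, and that $1-\gamma<\beta(1-\alpha)$. Then $\Delta_n=O(n^\alpha)$, and hence $a_n=(n-1)^{-\gamma}$ for all large $n$.

## 4 Convergence and rates of convergence

We prove the results for a class of random gains that contains (3.3). The main step is a pathwise estimate over one epoch. It leads to a stability result, and then to the asymptotic equivalence with least squares.

### 4.1 Assumptions

The conditions on the signal are the following.

**(A1)** The sequence $\{(\varphi_n,y_n)\}$ is stationary, $E|\varphi_1|^2+E|\varphi_1y_1|<\infty$, (1.1) holds, and $n^{-1}\sum_{i\le n}A_i\to R$ w.p.1.

**(A2)** $E\max_{m\le n}|W_m|=O(b_n)$, where $b_n$ is positive, nondecreasing and regularly varying with index $H\in[1/2,1)$.

The limit in (A1) is automatic for an ergodic signal. The principal case of (A2) is $b_n=\sqrt n$. By Doob's inequality, it holds when $\xi_n$ is a square integrable martingale difference sequence. Larger $H$ allows for long memory or infinite variance.

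Let $\mathcal S$ be the $\sigma$-algebra generated by the whole signal. The conditions on the gain are the following.

**(G1)** The $a_n$ are positive and nonincreasing, and w.p.1, $na_n\to\infty$ and $a_n(1+|\varphi_n|^2)\to0$.

**(G2)** There are $p>2$ and random variables $F_k\ge1$, conditionally independent given $\mathcal S$, with $E(F_k\mid\mathcal S)$ bounded by a constant, such that w.p.1, for all large $k$,

$$c_n^{\,p}\,d_n\le F_k\qquad(n\in I_k).$$

The letter $K$ denotes nonrandom constants, which may change from line to line. By regular variation, $b_{2n}\le Kb_n$, and for each $h<H$,

$$b_m\le K(m/n)^hb_n\qquad(1\le m\le n). \tag{4.1}$$

Since $|A_n|=\operatorname{tr}A_n$, (A1) implies that w.p.1

$$R_k\to R,\qquad d_{2N_k}\to0,\qquad \frac1{N_k}\max_{n\in I_k}|A_n|\to0,\qquad \frac1{N_k}\sum_{n\in I_k}|A_n|\to\operatorname{tr}R. \tag{4.2}$$

**Lemma 4.1.** *Under (A1), the gain (3.3) satisfies (G1) and (G2).*

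Proof: By (4.2), $\Delta_{2N_k}/N_k\to0$ w.p.1. Hence

$$a_n(1+|\varphi_n|^2)\le(\Delta_n/N_k)^{1-\beta}\to0 .$$

Let $\tilde a_n>0$ be the smaller of the last two entries in the minimum in (3.3). Then $n\tilde a_n\to\infty$. Since $a_n=\min(1,\tilde a_2,\dots,\tilde a_n)$, also $na_n\to\infty$. This proves (G1).

For a nonzero matrix $D$, there is a unit vector $u$ such that $|Dv|\ge|D|\,|u'v|$ for all $v$. Some coordinate of $u$ has modulus at least $r^{-1/2}$. Conditioning on the other coordinates of $v_k$ gives

$$P\big(|Dv_k|\le|D|/t\big)\le\sqrt r/t. \tag{4.3}$$

Fix $p\in(2,1/\beta)$. For $l\ge1$, let $\tau_l$ be the first $n\in I_k$ with $|D_n|>2^{-l}N_k$. Put $\chi_l=|D_{\tau_l}|/|D_{\tau_l}v_k|$, and $\chi_l=0$ if there is no such $n$. The matrix $D_{\tau_l}$ is $\mathcal S$-measurable and $p\beta<1$, so (4.3) gives $E(\chi_l^{p\beta}\mid\mathcal S)\le K$. Define

$$F_k=1+2\sum_{l\ge1}2^{-l(1-p\beta)}\chi_l^{p\beta}.$$

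This is a function of the signal and $v_k$. Thus the $F_k$ are conditionally independent, and $E(F_k\mid\mathcal S)\le K$.

For large $k$ and $n\in I_k$, either $d_n=0$, or $2^{-l}<d_n\le2^{1-l}$ for some $l\ge1$. In the second case $\tau_l\le n$, so $\Delta_n\ge2^{-l}N_k/\chi_l$ and $c_n\le(2^l\chi_l)^\beta$. In both cases $c_n^pd_n\le F_k$. □

### 4.2 Estimates over one epoch

In the rest of Section 4 we assume (A1), (A2), (G1) and (G2). With probability one, for all large $k$ and all $n\in I_k$,

$$\frac\lambda2I\le R_k\le2|R|I,\quad \sum_{i\in I_k}|A_i|\le2N_k\operatorname{tr}R,\quad c_n\ge1,\quad a_n|A_n|\le1,\quad 2a_n|R|\le1. \tag{4.4}$$

Fix such a $k$ and write $N=N_k$. For $N\le n\le2N$, put

$$w_n=W_n-W_N,\qquad V_n=S_n-w_n,\qquad U_n=\sum_{N<i\le n}(A_i-R_k)e_i,$$

$$Q(n)=\max_{N\le i\le n}(|S_i|+|T_i|),\qquad Q_k=Q(2N).$$

By (3.1), $V_n-V_{n-1}=-A_ne_n$, and

$$S_n+R_kT_n=S_N+R_kT_N+w_n-U_n. \tag{4.5}$$

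**Lemma 4.2.** *There are $\eta\in(0,1]$ and $\mathcal S$-measurable variables $Y_k\ge1+\max_{n\in I_k}|w_n|$ with $EY_k\le Kb_{N_k}$ such that w.p.1, for all large $k$ and all $m\in I_k$,*

$$\max_{N<n\le m}|U_n|\le KF_k\,c_m^{-\eta}\,\big(Q(m)+Y_k\big). \tag{4.6}$$

Proof: Choose $h\in(1/p,H)$. Then choose $\eta\in(0,1]$ with $\eta\le p-2$ and $\eta<ph-1$.

For $j\ge0$, let $t_j=2^{-pj}N$ and $\ell_j=\lceil t_j\rceil$. Divide $I_k$ into consecutive cells $(\nu,\nu']$ of $\ell_j$ indices, the last one possibly shorter. Put

$$O_j=\sum_{\text{cells}}\ \max_{\nu\le n\le\nu'}|W_n-W_\nu| .$$

Stationarity, (A2) and (4.1) give

$$EO_j\le K(N/\ell_j)\,b_{\ell_j}\le K(N/\ell_j)^{1-h}b_N\le K2^{pj(1-h)}b_N .$$

Since $1+\eta-ph<0$, the variable

$$Y_k=1+\max_{n\in I_k}|w_n|+\sum_{j\ge0}2^{(1+\eta-p)j}O_j$$

satisfies $EY_k\le Kb_N$.

Fix $N<n\le m$, and write $Q=Q(m)$, $Y=Y_k$, $F=F_k$. We split $U_n$ according to the size of the gain. Let

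$$J=\{i:\ N<i\le n,\ 2^j\le c_i<2^{j+1}\}.$$

This is an interval, because the gain is monotone. By (G2), the sum of $A_i-R_k$ over any subinterval of $J$ has norm at most $2Ft_j$. Also, $|e_i|\le K2^jQ/N$ on $J$.

Let $\nu(i)$ be the left endpoint of the cell of level $j$ that contains $i$. Decompose

$$e_i=f_i+a_i\big(w_{i-1}-w_{\nu(i)}\big),\qquad f_i=x_{i-1}+a_i\big(V_{i-1}+w_{\nu(i)}\big).$$

For a sequence indexed by $i\in J$, let $\|\cdot\|$ denote its maximum norm plus its total variation. From (3.1) and (4.4),

$$\|x_{i-1}\|\le K2^jQ/N,\quad \|V_{i-1}\|\le Y+K2^jQ,\quad \|w_{\nu(i)}\|\le Y+O_j,\quad \|a_i\|\le2^{j+2}/N .$$

Hence $\|f_i\|\le K2^jN^{-1}(2^jQ+Y+O_j)$. Summation by parts yields

$$\Big|\sum_{i\in J}(A_i-R_k)f_i\Big|\le2Ft_j\|f_i\|\le KF2^{(1-p)j}\big(2^jQ+Y+O_j\big). \tag{4.7}$$

The second part of $e_i$ vanishes if $\ell_j=1$. Otherwise $\ell_j\le2t_j$, and on the intersection of $J$ with any one cell,

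$$\sum|A_i-R_k|\le\operatorname{tr}\sum(A_i-R_k)+\ell_j\big(\operatorname{tr}R_k+|R_k|\big)\le KFt_j .$$

The contribution of this part is therefore at most

$$KFt_j\,2^{j+1}N^{-1}O_j\le KF2^{(1-p)j}O_j .$$

Together with (4.7) and the definition of $Y$, this bounds the sum over $J$ by $KF2^{-\eta j}(Q+Y)$. Only levels with $2^{j+1}>c_m$ occur. Summing over them proves (4.6). □

The next lemma compares $S_n$ with the output of a stable linear filter.

**Lemma 4.3.** *Let $B$ be symmetric, with $\lambda I/2\le B\le2|R|I$. Let $1\le m<n$ and $2a_{m+1}|R|\le1$, and put $Z_i=\sum_{m<l\le i}[\xi_l-(A_l-B)e_l]$. Then*

$$|S_n|\le e^{-\lambda a_n(n-m)/2}|S_m|+K\max_{m<i\le n}|Z_i|+\frac K{ma_n}\max_{m\le i<n}|T_i| .$$

Proof: By (3.1),

$$S_i=(I-a_iB)S_{i-1}+Z_i-Z_{i-1}-Bx_{i-1}.$$

Let $\Phi_i=\prod_{i<l\le n}(I-a_lB)$. These matrices commute, and $0\le\Phi_m\le\dots\le\Phi_n=I$. Consequently

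$$\sum_{m<i\le n}|\Phi_i-\Phi_{i-1}|\le\operatorname{tr}(\Phi_n-\Phi_m)\le r .$$

Moreover, $|\Phi_i|\le(1-\lambda a_n/2)^{n-i}$. Now

$$S_n=\Phi_mS_m+\sum_{m<i\le n}\Phi_i(Z_i-Z_{i-1})-\sum_{m<i\le n}\Phi_iBx_{i-1}.$$

Bound the first sum by summation by parts, and the second by a geometric series. □

We measure the state at the start of epoch $k$ by

$$X_k=|S_N+RT_N|+|S_N|,$$

which is equivalent to $|S_N|+|T_N|$. The following lemma gives a sharp bound when $F_k$ is moderate, and a polynomial bound otherwise.

**Lemma 4.4.** *There are $\epsilon_0\in(0,1)$ and $K$ such that for each $\epsilon\in(0,\epsilon_0]$, w.p.1 for all large $k$:*

*(a) $Q_k\le K(F_k/\epsilon)^{2/\eta}(X_k+Y_k)$;*

*(b) if $c_{2N}^{\,\eta}\ge F_k/\epsilon$, then $X_{k+1}\le(1+K\epsilon)X_k+KY_k$.*

Proof: Take $k$ so large that also $|R_k-R|\le\epsilon$, and drop the subscript from $X_k$, $Y_k$ and $F_k$. Let $m$ be the last index in $I_k$ with $c_m^\eta\ge F/\epsilon$, and let $m=N$ if there is none. We first show that

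$$Q(m)\le K(X+Y). \tag{4.8}$$

This is clear if $m=N$. Otherwise, for $N<n\le m$, we have $1/c_n\le\epsilon$, and (4.6) gives $|U_n|\le K\epsilon(Q(m)+Y)$. Apply Lemma 4.3 from time $N$ with $B=R_k$, so that $Z_i=w_i-U_i$. We obtain

$$|S_n|\le e^{-\lambda a_n(n-N)/2}|S_N|+KY+K\epsilon Q(m). \tag{4.9}$$

By (4.5), it follows that $Q(m)\le K(X+Y)+K\epsilon Q(m)$. This proves (4.8) if $\epsilon_0$ is small enough.

In case (b) we have $m=2N$ and $e^{-\lambda c_{2N}/2}\le K\epsilon$. Thus (4.8) and (4.9) give $|S_{2N}|\le K\epsilon X+KY$. By (4.5),

$$|S_{2N}+RT_{2N}|\le|S_N+RT_N|+Y+|U_{2N}|+2\epsilon Q_k\le X+K\epsilon X+KY .$$

This proves (b).

It remains to prove (a) when $m<2N$. For $m<n\le2N$, we have $a_n\le\bar c/N$, where $\bar c=(F/\epsilon)^{1/\eta}\ge1$. Put $z_n=x_{n-1}+a_nV_{n-1}$, so that $e_n=z_n+a_nw_{n-1}$. Put also $\mu_n=a_{n+1}/a_n\in(0,1]$. Substitution in (3.1) gives, for $m<n<2N$,

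$$z_{n+1}=(x_n-x_{n-1})+(1-\mu_n)x_{n-1}+\mu_n\big[(I-a_nA_n)z_n-a_n^2A_nw_{n-1}\big].$$

Here $|I-a_nA_n|\le1$ and $x_n-x_{n-1}=(e_n-x_{n-1})/n$. Hence $u_n=\max(|z_n|,|x_{n-1}|)$ satisfies

$$u_{n+1}\le(1+2/N)u_n+a_nY/N+a_n^2|A_n|Y .$$

By (4.8), $u_{m+1}\le K\bar c(X+Y)/N$. Iterating and using (4.4), we get

$$|e_n|\le u_n+a_nY\le K\bar c^{\,2}(X+Y)/N\qquad(m<n\le2N).$$

Summing the increments $e_n$ of $T_n$ and $-A_ne_n$ of $V_n$ proves (a). □

### 4.3 Stability and convergence

**Proposition 4.5.** *There are $s\in(0,1)$, random variables $\Theta_k\ge1$, and a finite random variable $C$ such that w.p.1*

$$F_k(Q_k+Y_k)\le C\Theta_k\quad\text{for all }k,$$

*and*

$$E\Big(\sum_{j\le k}\Theta_j\Big)^s\le Kb_{N_k}^s .$$

*In particular, $\max_{i\le n}(|S_i|+|T_i|)$ is $O_P(b_n)$, and w.p.1 it is $O\big(b_n(\log n)^{2/s}\big)$.*

Proof: Let $s=\eta/4$. For constants $\epsilon\le\epsilon_0$ and $L\ge1$ to be chosen, and a sufficiently large $K$, put

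$$G_k=\begin{cases}1+K\epsilon,&F_k\le L,\\ K(F_k/\epsilon)^{2/\eta},&F_k>L.\end{cases}$$

Since $c_{2N_k}\to\infty$, Lemma 4.4 shows that w.p.1, for all large $k$,

$$X_{k+1}\le G_k(X_k+KY_k). \tag{4.10}$$

We have $E(F_k^{1/2}1_{\{F_k>L\}}\mid\mathcal S)\le KL^{-1/2}$. Therefore

$$E(G_k^s\mid\mathcal S)\le(1+K\epsilon)^s+K(\epsilon L)^{-1/2}.$$

Choose first $\epsilon$ and then $L$ so that the right side is at most $2^{s/4}$.

Define $\Xi_0=Y_0$ and $\Xi_{k+1}=G_k\Xi_k+Y_{k+1}$. Then $\Xi_k\ge1$. Induction in (4.10) shows that $X_k+KY_k\le C\Xi_k$ for all $k$, with a finite random $C$.

Since $\Xi_k=\sum_{j\le k}G_j\cdots G_{k-1}Y_j$, conditional independence and (4.1) with $h=1/3$ give

$$E\Xi_k^s\le\sum_{j\le k}2^{s(k-j)/4}(EY_j)^s\le Kb_{N_k}^s\sum_{j\le k}2^{-s(k-j)/12}\le Kb_{N_k}^s .$$

Set $\Theta_k=F_k^{1+2/\eta}\Xi_k$. The first assertion follows from Lemma 4.4(a), after enlarging $C$. Given $\mathcal S$, the variables $F_k$ and $\Xi_k$ are independent, and $s(1+2/\eta)\le1$. Hence $E\Theta_k^s\le Kb_{N_k}^s$. Summing and using (4.1) once more gives the second assertion. The last two follow from Markov's inequality and the Borel–Cantelli lemma. □

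**Theorem 4.6.** *Under (A1), (A2), (G1) and (G2), $\bar\theta_n\to\theta$ w.p.1. More precisely, for some constant $K$,*

$$\bar\theta_n-\theta=O\big(n^{-1}b_n(\log n)^{K}\big)\quad\text{w.p.1}.$$

*If also $a_n=O(n^{-\gamma})$ w.p.1 for some $\gamma>H$, then $\theta_n\to\theta$ w.p.1.*

Proof: Apply Proposition 4.5 to $x_n=T_n/n$ and $e_n=x_{n-1}+a_nS_{n-1}$. □

### 4.4 Asymptotic equivalency

We now show that both remainders in (2.1) are negligible.

**Proposition 4.7.** *We have $\max_{i\le n}|\Gamma_i|=o_P(b_n)$ and $S_n=o_P(b_n)$.*

Proof: For $n\in I_k$,

$$\Gamma_n-\Gamma_N=U_n+(R_k-R)(T_n-T_N).$$

By (4.6) with $m=2N$ and Proposition 4.5, for large $k$ the norm of this is at most

$$C\big(Kc_{2N}^{-\eta}+2|R_k-R|\big)\Theta_k .$$

The coefficient of $\Theta_k$ tends to zero w.p.1. Thus for each $\epsilon>0$ there is a finite random variable $C_\epsilon$ such that

$$\max_{i\le2N_k}|\Gamma_i|\le C_\epsilon+\epsilon\sum_{j\le k}\Theta_j\qquad\text{for all }k.$$

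Since $b_n\to\infty$ and $\sum_{j\le k}\Theta_j=O_P(b_{N_k})$, the first assertion follows.

Next fix $\delta\in(0,1/4)$, and let $\ell=\lceil\delta n\rceil$. For $2\ell\le i\le n$, apply Lemma 4.3 between the times $i-\ell$ and $i$, with $B=R$. Its hypothesis on the gain holds w.p.1 for all large $n$. We have $a_i\ge a_n$ and $\ell a_n\to\infty$. Proposition 4.5 and the first assertion therefore give

$$|S_i|\le K\max_{i-\ell\le l\le i}|W_l-W_{i-\ell}|+o_P(b_n), \tag{4.11}$$

where the last term does not depend on $i$. For $i=n$, the maximum has expectation at most $Kb_\ell$, which is at most $K\delta^{1/3}b_n$ for large $n$. The constant $K$ does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves $S_n=o_P(b_n)$. □

### 4.5 Limiting distribution

**Theorem 4.8.** *Assume (A1) and (A2). Run (1.2) with the gain (3.3), or with any gain satisfying (G1) and (G2). Then*

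$$\bar\theta_n-\theta=\frac1nR^{-1}W_n+o_P(b_n/n),\qquad \bar\theta_n-\theta_n^{LS}=o_P(b_n/n).$$

*In particular, if $b_n=\sqrt n$, then*

$$\sqrt n(\bar\theta_n-\theta)\Rightarrow N(0,R^{-1}\Sigma_0R^{-1})\quad\text{if and only if}\quad W_n/\sqrt n\Rightarrow N(0,\Sigma_0).$$

Proof: The gain (3.3) is covered by Lemma 4.1. The first expansion follows from (2.1) and Proposition 4.7. The second follows from the first, because $n(\sum_{i\le n}A_i)^{-1}\to R^{-1}$ w.p.1 and $W_n=O_P(b_n)$. The last assertion is Slutsky's lemma. □

For example, let $y_n=\varphi_n'\theta+\varepsilon_n$, where $\{\varphi_n\}$ is any stationary ergodic sequence with $E|\varphi_1|^2<\infty$ and $R>0$. Let the $\varepsilon_n$ be i.i.d., independent of the regressors, with mean zero and finite variance $\sigma^2$. Then $\xi_n$ is a square integrable, stationary ergodic martingale difference sequence. The martingale central limit theorem shows that the self-tuned filter satisfies

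$$\sqrt n(\bar\theta_n-\theta)\Rightarrow N(0,\sigma^2R^{-1}).$$

## 5 Further discussions

We first show that no deterministic gain decreasing to zero can replace (3.3). We then return to the gain of [2], and finish with the functional limit theorem and some remarks.

### 5.1 Deterministic gains are not enough

The signals below belong to the example just given. The obstruction comes from rare, long periods of silence.

**Theorem 5.1.** *Let $r=1$. Let $\theta_1$ and $\{a_n\}$ be deterministic, with $a_n$ positive, nonincreasing and tending to zero. There is a stationary ergodic signal $y_n=\varphi_n\theta+\varepsilon_n$, with $\varphi_n\in\{0,1\}$, $R>0$, and i.i.d. $N(0,1)$ errors independent of $\{\varphi_n\}$, such that $\sqrt n(\bar\theta_n-\theta)$ does not converge in distribution to $N(0,1/R)$. If $na_n\to\infty$, the signal can be chosen so that this sequence is not tight.*

Proof: Fix $n$. Define $g_n=0$, $\pi_n=n$ and, backward in $i$,

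$$g_{i-1}=(1-a_iA_i)g_i+\frac{a_i}i\pi_i\quad(i\ge2),\qquad \pi_{i-1}=\pi_i-A_ig_i\quad(i\ge1).$$

By (3.1), for $i\ge2$,

$$g_iS_i+\pi_ix_i=g_{i-1}S_{i-1}+\pi_{i-1}x_{i-1}+g_i\xi_i .$$

Also $S_1=\xi_1-A_1x_1$. Therefore

$$T_n=\pi_0x_1+\sum_{i\le n}g_i\varphi_i\varepsilon_i,\qquad \pi_i=n-\sum_{i<l\le n}A_lg_l .$$

Given the regressors, $T_n$ is Gaussian with variance $\sigma_n^2=\sum_{i\le n}A_ig_i^2$.

Suppose that $\sigma_n^2\le Mn$, where $M\ge1$. The Cauchy–Schwarz inequality gives $|\pi_i-n|\le n/2$ whenever $n-i\le n/(4M)$. For these $i$,

$$\tfrac12\le\pi_i/i\le2,\qquad |g_{i-1}-g_i|\le a_i(|g_i|+2). \tag{5.1}$$

*Case 1: $\liminf na_n<\infty$.* Take $\varphi_n\equiv1$ and $\theta\ne\theta_1$. If $T_n/\sqrt n\Rightarrow N(0,1)$, then $\pi_0=o(\sqrt n)$ and $\sigma_n^2/n\to1$. Since $\sum g_i=n-\pi_0$, it follows that

$$\sum_{i\le n}(g_i-1)^2=o(n). \tag{5.2}$$

For infinitely many even $n$, however, $a_i\le K/n$ for all $i\ge n/2$. For such large $n$, (5.1) with $M=2$ gives $|g_i|+2\le2e^{K(n-i)/n}$ when $n-i\le n/8$. Thus $|g_i|\le1/2$ for a fixed positive fraction of the indices. This contradicts (5.2).

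*Case 2: $na_n\to\infty$.* Infinitely many powers $n$ of two satisfy $a_{n/2}\le4a_n$, since otherwise $2^ja_{2^j}\to0$. Choose a sequence $n_k$ of them with $n_ka_{n_k}\ge17^k$. Let it increase so fast that there are distinct primes $p_k\in[2^{-k}n_k,2^{1-k}n_k]$, $k\ge1$. Put $L_k=\lfloor2^{-k-3}p_k\rfloor$. Then

$$a_{n_k}L_k\to\infty,\qquad a_{n_k}L_k^2/n_k\to\infty. \tag{5.3}$$

Let $\omega_k$ be independent and uniform modulo $p_k$. Call $i$ *$k$-silent* if $i+\omega_k$ is congruent to one of $1,\dots,L_k$ modulo $p_k$. Set $\varphi_i=0$ if $i$ is $k$-silent for some $k$, and $\varphi_i=1$ otherwise.

The periods are pairwise coprime, so $\{\varphi_i\}$ is stationary and ergodic. The same is true jointly with the independent i.i.d. errors. Also, $R\ge1-\sum_kL_k/p_k\ge7/8$.

Fix $M\ge1$, and take $k$ large. Write $n=n_k$, $a=a_n$ and $t=\lfloor1/a\rfloor$, so that $t\le L_k$. There is a $k$-silent run $(\nu,\nu+L_k]$ with $n-2p_k<\nu\le n-p_k$, and $\nu$ depends only on $\omega_k$. Consider the adjacent windows

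$$(\nu-t,\nu],\qquad(\nu+L_k,\nu+L_k+t].$$

The run and both windows lie among the last $n/(4M)$ indices, where $a\le a_i\le4a$.

The windows contain no $k$-silent index. Given $\omega_k$, each of their $2t$ indices has $\varphi_i=0$ with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ each window contains at least $t/2$ indices with $\varphi_i=1$.

Suppose that this event occurs and that $\sigma_n^2\le Mn$. Since $A_i=0$ in the run, (5.1) gives

$$g_\nu-g_{\nu+L_k}=\sum_{\nu<i\le\nu+L_k}a_i\pi_i/i\ge aL_k/2 .$$

One of $|g_\nu|$ and $|g_{\nu+L_k}|$ is therefore at least $aL_k/4$. Again by (5.1), the ratio $(|g_{i-1}|+2)/(|g_i|+2)$ lies in $[1-4a,1+4a]$. Over at most $t$ steps, $|g_i|+2$ thus changes by a factor of at most $e^8$.

It follows from (5.3) that $|g_i|\ge aL_k/K$ throughout one of the windows. Hence $\sigma_n^2\ge aL_k^2/K$, which exceeds $Mn$ for large $k$. This is a contradiction.

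We have shown that $P(\sigma_{n_k}^2>Mn_k)\ge1/2$ for all large $k$. The conditional Gaussian law now gives, for every $x>0$,

$$\limsup_kP\big(|T_{n_k}|\le x\sqrt{n_k}\big)\le\tfrac12+x/\sqrt M .$$

Since $M$ is arbitrary, $T_n/\sqrt n$ is not tight. □

### 5.2 The gain $n^{-\gamma}$

Suppose that the signal is adapted to a filtration $\{\mathcal F_n\}$. Call a sequence *decomposable* if it has the form $\kappa_n+\zeta_{n-1}-\zeta_n$, where $\{\kappa_n\}$ and $\{\zeta_n\}$ are stationary and square integrable, and $\{\kappa_n\}$ is a martingale difference sequence for $\{\mathcal F_n\}$. This is Gordin's decomposition [22]. Finite moving averages of stationary, square integrable martingale differences are decomposable. So the next result covers the setting of [2].

**Proposition 5.2.** *Let the signal be stationary and satisfy (1.1), and let $A_n-R$ and $\xi_n$ be decomposable. Let $\theta_1$ be deterministic, and let $a_n=(n-1)^{-\gamma}$ with $1/2<\gamma<1$. Then the conclusions of Theorems 4.6 and 4.8 hold with $b_n=\sqrt n$.*

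Proof: The martingale strong law and Doob's inequality give (A1) and (A2). Since $E|A_1|^2<\infty$, we have $|A_n|=o(\sqrt n)$ w.p.1, and (G1) follows.

After Lemma 4.2, condition (G2) was used only through (4.6) and the distributional properties of $F_k$. It therefore suffices to prove (4.6) with $F_k=1$ and $Y_k=\sqrt N+\max_{n\in I_k}|w_n|$.

Write $A_i-R=\kappa_i+\zeta_{i-1}-\zeta_i$, $a=N^{-\gamma}$ and $Q=Q(m)$. All estimates below hold w.p.1 for large $k$, uniformly in $N<n\le m\le2N$.

For $i\in I_k$, the vector $e_i/Q(i-1)$, with $0/0=0$, is predictable and has norm at most $2a$. By Doob's inequality and the Borel–Cantelli lemma, the partial sums of $\kappa_ie_i/Q(i-1)$ over $I_k$ are at most $ka\sqrt N$ in norm. Since $Q(i-1)$ is nondecreasing, summation by parts gives

$$\Big|\sum_{N<i\le n}\kappa_ie_i\Big|\le2ka\sqrt N\,Q .$$

Chebyshev's inequality and the Borel–Cantelli lemma also give $|R_k-R|\le k/\sqrt N$. Hence $|(R_k-R)(T_n-T_N)|\le2kQ/\sqrt N$.

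From (3.1), for $N<i<m$,

$$|e_{i+1}-e_i|\le a|\xi_i|+Ka^2(1+|A_i|)Q .$$

Moreover, $\max_{N\le i\le2N}|\zeta_i|\le\sqrt N$. The Cauchy–Schwarz inequality and the ergodic theorem give $\sum_{i\in I_k}|\zeta_i|(1+|A_i|+|\xi_i|)\le kN$. Another summation by parts yields

$$\Big|\sum_{N<i\le n}(\zeta_{i-1}-\zeta_i)e_i\Big|\le Kk\big(a\sqrt N\,Q+aN+a^2NQ\big).$$

Altogether, $|U_n|\le KkN^{1/2-\gamma}(Q+\sqrt N)$. Since $c_m\le\sqrt N$, this implies (4.6) with $\eta=\gamma-1/2$. □

### 5.3 A functional limit theorem

**Theorem 5.3.** *Under the assumptions of Theorem 4.8, suppose that $W_{[n\,\cdot]}/b_n$ converges weakly in $D^r[0,1]$ to a continuous process $w(\cdot)$. Then the process $t\mapsto[nt](\bar\theta_{[nt]}-\theta)/b_n$, taken to be zero for $t<1/n$, converges weakly to $R^{-1}w(\cdot)$.*

Proof: By (2.1) and Proposition 4.7, it suffices to show that $\max_{i\le n}|S_i|=o_P(b_n)$. Let $\ell=\lceil\delta n\rceil$.

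For $2\ell\le i\le n$, use (4.11) and the asymptotic equicontinuity of $W_{[n\,\cdot]}/b_n$. For $i<2\ell$, use the tightness of $\max_{i\le2\ell}|S_i|/b_{2\ell}$ from Proposition 4.5, together with $b_{2\ell}/b_n\le K\delta^{1/3}$ for large $n$. Let $n\to\infty$ and then $\delta\to0$. □

### 5.4 Remarks

In Section 4, stationarity enters only through the bound

$$E\max_{m\le\ell}|W_{n+m}-W_n|\le Kb_\ell\qquad\text{for all }n\ge0,\ \ell\ge1 .$$

The results therefore extend to nonstationary signals, including deterministic regressors, that satisfy this bound and $n^{-1}\sum_{i\le n}A_i\to R>0$ w.p.1.

The random vectors serve only to keep the cost linear in $r$. If $|D_mv_k|$ in (3.3) is replaced by the Frobenius norm of $D_m$, then (G2) holds with $F_k=1$, at a cost of $O(r^2)$ per step.

Condition (A2) is a maximal inequality, and we do not claim that the central limit theorem for $W_n$ alone would suffice. The remainder in Theorem 4.8 is controlled in probability only, and no rate for it is asserted.
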